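# HIDDEN REGULARIZATION IN A PENALIZED SMOOTHING NEWTON METHOD FOR MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing Newton method of Zheng and Liu adds a penalty term to the CHKS function. We ask what this method computes when a continuously differentiable monotone complementarity problem has many solutions or none. For every positive penalty parameter, the iterates are bounded exactly when a solution exists, and their constraint violation converges to the unique limiting violation of least $\ell_3$-norm. If the first equation of the method uses $\mu^p$, $p>1$, in place of the smoothing parameter $\mu$, then on a solvable problem the iterates converge, from every starting point, to the solution that minimizes an explicit strictly convex function of $(x,F(x))$. For $p=3/2$ the convergence is linear, provided that near this solution a local error bound holds and $F''$ is Lipschitz continuous. Both conditions hold for solvable linear problems. Examples show that $p=1$ can miss the minimizer and that every $p>3/2$ can give sublinear convergence.

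*AMS Mathematics Subject Classification:* 90C33, 65K15.

*Key words and phrases:* Monotone complementarity problem, smoothing Newton method, penalized NCP-function, solution selection, infeasibility, linear convergence.

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Throughout, $F$ is monotone, that is, $(x-x')^T(F(x)-F(x'))\ge0$ for all $x,x'\in\mathbb R^n$. The solution set $S$ may be empty or unbounded.

Working in the smoothing Newton framework of Qi, Sun and Zhou [14], Zheng and Liu [19] proposed a method based on

$$\phi(\mu,a,b)=a+b-\sqrt{(a-b)^2+\mu^2}+t\big(a+\sqrt{a^2+\mu^2}\big)\big(b+\sqrt{b^2+\mu^2}\big). \tag{1.2}$$

We fix $t>0$. The last term is a smoothed multiple of the penalty $a_+b_+$, which is known as a device for bounding level sets [5]. The analysis in [19] assumes that $S$ is nonempty and bounded, and shows that accumulation points are solutions. It does not say which solution the method prefers, or what happens when there is none.

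Such questions have been studied for methods with an explicit regularization. The Tikhonov trajectory converges to the least-norm solution [8], and Tseng [17] analyzed more general regularizing maps. Iteratively regularized Newton methods [2] reach the least-norm solution by solving a linear variational inequality at each step. Zhao and Li [18] located the least-norm solution of a linear program by non-interior path following. Sun [16] gave a regularization Newton method whose iterates, for Lipschitz monotone $F$, are bounded exactly when $S\ne\emptyset$. Huang [11] obtained a maximally complementary solution by a smoothing method. Infeasibility can be detected through a homogeneous embedding [1].

Rates of convergence usually need more. The global linear rates in [4, 9] rest on uniformly bounded inverse Jacobians. Huang, Qi and Sun [12] obtained fast local convergence for monotone linear problems with strict complementarity in place of nonsingularity. Dai, Diao, Liu and Zhang [6] recently proved polynomial complexity for symmetric cone programs under Slater's condition. The proximal active-set method of Dan, Yamashita and Fukushima [7] is superlinear without uniqueness or nondegeneracy, but its limit is not prescribed.

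Our starting point is that (1.2) contains a regularization of its own. For fixed $a>0$, the root of $\phi(\mu,a,\cdot)$ is $b=-\mu g(a)+O(\mu^2)$, where

$$g(a)=\frac{ta}{\sqrt{1+2ta}}=G'(a),\qquad G(a)=\frac{(ta-1)\sqrt{1+2ta}+1}{3t}\qquad(a\ge0). \tag{1.3}$$

We study the method of [19] with its first component $\sigma\mu$ replaced by $\sigma\mu^p$, $p\ge1$, so that $p=1$ is the original method. Each iteration still consists of one linear system and one line search. We prove the following.

(a) For every $p\ge1$, the iterates are bounded if and only if $S\neq\emptyset$. In all cases the vector of constraint violations converges to the limiting violation of least $\ell_3$-norm. If that limit is nonzero, its componentwise square certifies infeasibility.

(b) If $p>1$ and $S\ne\emptyset$, the whole sequence converges to the unique minimizer $x^*$ over $S$ of

$$\mathcal G(x)=\sum_{i=1}^n\big[G(x_i)+G(F_i(x))\big]. \tag{1.4}$$

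(c) If $p=3/2$, $S\neq\emptyset$, and near $x^*$ a local error bound holds and $F''$ is Lipschitz continuous, then the convergence to $x^*$ is linear. This covers every solvable monotone linear complementarity problem.

(d) Statement (b) fails for $p=1$, and statement (c) fails for every $p>3/2$.

Statement (c) needs no nonsingularity, strict complementarity, strict feasibility or boundedness of $S$. We know of no earlier smoothing Newton method that converges linearly to a prescribed solution under these hypotheses.

Section 2 estimates $\phi$ and states the algorithm. Section 3 proves (a)–(c), and Section 4 gives the examples for (d).

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. These operations, powers, $\min$ and $g$ act componentwise on vectors, and $\|\cdot\|$ is the Euclidean norm. We put $w(x)=(x,F(x))\in\mathbb R^{2n}$. For $w=w(x)$, we let $\tilde w=(F(x),x)$. The letters $c,C$ denote positive constants that are independent of the current point and of the iteration number, as are the constants in $O(\cdot)$.

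## 2. Preliminaries and smoothing method

For $\mu>0$ let $r(s)=\sqrt{s^2+\mu^2}$ and $P(s)=s+r(s)$. Then

$$P(s)P(-s)=\mu^2,\qquad 2s_+<P(s)\le2s_++\mu,\qquad \frac{\mu^2}{2r(s)^2}\le P'(s)=\frac{P(s)}{r(s)}<2. \tag{2.1}$$

The function $\phi$ is symmetric in $a$ and $b$, and

$$\phi=2b-P(b-a)+tP(a)P(b), \tag{2.2}$$

$$\phi_a=P'(b-a)+tP'(a)P(b)>0,\qquad \phi_b=P'(a-b)+tP(a)P'(b)>0. \tag{2.3}$$

The penalty term is homogeneous of degree two in $(\mu,a,b)$, and the rest of $\phi$ is homogeneous of degree one. Euler's identity and a direct calculation give

$$a\phi_a+b\phi_b+\mu\phi_\mu=\phi+tP(a)P(b), \tag{2.4}$$

$$tP(a)P(b)-a\phi_a=-aP'(b-a)+t\mu^2P(b)/r(a). \tag{2.5}$$

Put $\kappa=\sqrt{t/2}$. In the next two lemmas, $K$ and $\mu_0$ are fixed positive numbers.

**Lemma 1.** *Let $0<\mu\le\mu_0$, $a\ge b$ and $|\phi(\mu,a,b)|\le K\mu$. Then*

*(a) $a_-=O(\mu)$, $b_+=O(\mu)$ and $b_-=\kappa\mu\sqrt{a_+}+O(\mu)$;*

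*(b) if also $a=O(1)$, then $b=O(\mu)$ and, for some $\omega\in(0,1/2]$,*

$$b=-\mu g(a_+)+\omega P(b-a)+O(|\phi|+\mu^2). \tag{2.6}$$

*Proof.* (a) Since $0<P(b-a)\le\mu$, formula (2.2) gives $tP(a)P(b)=-2b+O(\mu)$. The left side is positive, so $b_+=O(\mu)$. If $a\le0$, then $P(a)P(b)\le\mu^2$, and hence $a\ge b\ge-C\mu$.

The two positive numbers $tP(a)P(b)$ and $P(-b)$ both equal $2b_-+O(\mu)$. So does their geometric mean, which is $\mu\sqrt{tP(a)}=\mu\sqrt{2ta_+}+O(\mu)$.

(b) By (a), $b=O(\mu)$, and so $P(b)=O(\mu)$. Let $\psi(s)=2s+2ta_+P(s)$. Then $\psi'\ge2$. Since $P(-\mu g(a_+))=\mu/\sqrt{1+2ta_+}$, we have $\psi(-\mu g(a_+))=0$. By (2.1) and (2.2), $\psi(b)=\phi+P(b-a)+O(\mu^2)$. The mean value theorem gives (2.6). □

Let $\Phi(\mu,x)$ be the vector with components $\phi(\mu,x_i,F_i(x))$. We use the following convention. For a given $x$ and index $i$, the pair $(a,b)$ is $(x_i,F_i(x))$ arranged so that $a\ge b$. The $i$th components of any other pair of vectors are arranged in the same order, and $\sum$ denotes summation over $i$.

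**Lemma 2.** *Let $0<\mu\le\mu_0$, $\|\Phi(\mu,x)\|\le K\mu$ and $w=w(x)$. Then*

$$w_-=\kappa\mu(\tilde w_+)^{1/2}+O(\mu), \tag{2.7}$$

*and for every $x'\in\mathbb R^n$,*

$$\kappa\mu\|w_+\|_{3/2}^{3/2}+\langle\tilde w,w(x')\rangle\le x'^TF(x')+C\mu(1+\|w_+\|). \tag{2.8}$$

*Moreover, $w_+=O(\mu^{-2})$ and $w_-=O(1)$. If $S\ne\emptyset$, then $w=O(1)$.*

*Proof.* Lemma 1(a) gives (2.7). It also gives $ab=-\kappa\mu a_+^{3/2}+O(\mu(1+a_+))$, so

$$x^TF(x)=-\kappa\mu\|w_+\|_{3/2}^{3/2}+O(\mu(1+\|w_+\|)).$$

Monotonicity says that $x^TF(x)\ge\langle\tilde w,w(x')\rangle-x'^TF(x')$. This proves (2.8).

Take $x'=0$. By (2.7), $\|w\|\le C(1+\|w_+\|)$, so (2.8) yields $\mu\|w_+\|^{3/2}\le C(1+\|w_+\|)$. Thus $w_+=O(\mu^{-2})$, and $w_-=O(1)$ by (2.7).

Now fix $x'\in S$. Then $x'^TF(x')=0$ and

$$\langle\tilde w,w(x')\rangle\ge-\langle\tilde w_-,w(x')\rangle\ge-C\mu(1+\|w_+\|^{1/2}).$$

Hence (2.8) yields $\|w_+\|^{3/2}\le C(1+\|w_+\|)$, and $w=O(1)$. □

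For $z=(\mu,x)$ with $\mu>0$, define

$$H(z)=\begin{pmatrix}\sigma\mu^p\\ \Phi(\mu,x)\end{pmatrix},\qquad \rho(z)=\gamma\min\{\sigma\|H(z)\|^{1/2},\|H(z)\|\}.$$

**Algorithm 2.1.**

*Step 0.* Fix $p\ge1$, $\delta,\tau\in(0,1)$, $\sigma\in(0,1]$ and any $z^0=(\mu_0,x^0)$ with $\mu_0>0$. Take $\gamma\in(0,1)$ with $\gamma\mu_0^p<1$ and $\gamma\|H(z^0)\|<1$. Put $\bar\mu=(\sigma\mu_0^p,0)$ and $k=0$.

*Step 1.* With $\rho_k=\rho(z^k)$, solve for $\Delta z^k=(\Delta\mu_k,\Delta x^k)$ in

$$H(z^k)+H'(z^k)\Delta z^k=\rho_k\bar\mu. \tag{2.9}$$

*Step 2.* Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ for which

$$\|H(z^k+\lambda\Delta z^k)\|\le[1-\tau(1-\gamma\mu_0^p)\lambda]\,\|H(z^k)\|. \tag{2.10}$$

*Step 3.* Put $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

For $p=1$ this is Algorithm 2.1 of [19]. We omit the stopping test $H(z^k)=0$, which is never met. Write $\eta_k=\Delta\mu_k/\mu_k$, and let $(\Delta a,\Delta b)$ be the components of $(\Delta x,F'(x)\Delta x)$. The last $n$ equations of (2.9) then read

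$$\phi+\phi_a\Delta a+\phi_b\Delta b+\eta\mu\phi_\mu=0. \tag{2.11}$$

Define

$$E_k(\lambda)=H(z^k+\lambda\Delta z^k)-H(z^k)-\lambda H'(z^k)\Delta z^k.$$

Since $\|\rho_k\bar\mu\|\le\gamma\mu_0^p\|H(z^k)\|$, the test (2.10) is passed whenever

$$\|E_k(\lambda)\|\le(1-\tau)(1-\gamma\mu_0^p)\,\lambda\|H(z^k)\|. \tag{2.12}$$

**Theorem 1.** *Algorithm 2.1 is well defined, $\eta_k\in(-1/p,0]$ for all $k$, and $\mu_k\downarrow0$. There is a constant $K$ such that, for all $k$,*

$$\sigma\mu_k^p\le\|H(z^k)\|\le K\mu_{k+1}^p\le K\mu_k^p. \tag{2.13}$$

*Proof.* The matrix $F'(x)$ is positive semidefinite. If $\Phi_x'(\mu,x)u=0$, then (2.3) shows that $u_i(F'(x)u)_i<0$ whenever $u_i\ne0$, so $u=0$. Hence $H'(z)$ is nonsingular for $\mu>0$.

We show by induction that $\mu_k>0$ and $\rho_k\mu_0^p\le\mu_k^p$. This holds for $k=0$ because $\rho_0<1$. If it holds for $k$, the first equation of (2.9) gives

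$$p\eta_k=\rho_k\mu_0^p/\mu_k^p-1\in(-1,0].$$

All trial points therefore have $\mu>0$. Step 2 terminates by (2.12), since $E_k(\lambda)=o(\lambda)$. Thus $\|H\|$ and $\rho$ decrease. By convexity of $\mu\mapsto\mu^p$,

$$\mu_{k+1}^p\ge(1-\lambda_k)\mu_k^p+\lambda_k\rho_k\mu_0^p\ge\rho_k\mu_0^p\ge\rho_{k+1}\mu_0^p.$$

This completes the induction. Since $\rho_k\ge\gamma\min\{1,\sigma\|H(z^0)\|^{-1/2}\}\|H(z^k)\|$, it also proves (2.13).

In particular $\|\Phi(z^k)\|=O(\mu_k)$, so Lemmas 1 and 2 apply to the iterates. Suppose that $\inf\mu_k>0$. By Lemma 2, $\{z^k\}$ lies in a compact subset of $(0,\infty)\times\mathbb R^n$. Then $\{\Delta z^k\}$ is bounded, and $E_k(\lambda)=o(\lambda)$ uniformly in $k$. As $\|H(z^k)\|$ is bounded away from zero, (2.12) gives $\inf\lambda_k>0$. But then (2.10) forces $H(z^k)\to0$, a contradiction. □

**Remark 1.** By (2.13), $\mu_{k+1}/\mu_k$ is bounded away from zero, so a linear rate is the best possible for this scheme. In particular, the assertion $\mu_{k+1}=o(\mu_k)$ in [19, Theorem 4] cannot hold. Its proof treats the first-order term $\rho_k\mu_0$ as negligible.

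## 3. Convergence analysis

In this section $\{z^k\}$ is generated by Algorithm 2.1 and $w^k=w(x^k)$. We often drop the index $k$.

By Theorem 1, $H(z^k)\to0$ even when (1.1) has no solution. The next theorem says what is computed in general. The vector $w(x)_-$ lists the violations of the constraints $x\ge0$ and $F(x)\ge0$. Let

$$V=\operatorname{cl}\{w(x)_-:x\in\mathbb R^n\}$$

be the set of limiting violations.

**Theorem 2.** *Let $p\ge1$.*

*(a) If $S\neq\emptyset$, then $\{x^k\}$ is bounded and its accumulation points lie in $S$. If $S=\emptyset$, then $\|x^k\|\to\infty$.*

*(b) The set $V$ has a unique element $\xi$ of least $\ell_3$-norm, and*

$$w^k_-\to\xi,\qquad \tfrac t2\,\mu_k^2\,\tilde w^k_+\to\xi^2.$$

*Moreover,*

$$\langle\xi^2,w(x')\rangle\le-\|\xi\|_3^3\qquad\text{for all }x'\in\mathbb R^n. \tag{3.1}$$

*Proof.* (a) Along any bounded subsequence, Lemma 1(b) gives $\min\{x^k,F(x^k)\}\to0$. So every accumulation point lies in $S$. Boundedness for $S\neq\emptyset$ is part of Lemma 2.

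(b) Put $\xi^k=\kappa\mu_k(\tilde w_+^k)^{1/2}$. By Lemma 2, $\xi^k=w_-^k+O(\mu_k)$, and this sequence is bounded. Multiply (2.8) by $\kappa^2\mu_k^2$ and use $w^k_+=O(\mu_k^{-2})$ and $w^k_-=O(1)$. For each fixed $x'$ we get

$$\|\xi^k\|_3^3+\langle(\xi^k)^2,w(x')\rangle\le O(\mu_k).$$

Hence every accumulation point $\xi$ of $\{\xi^k\}$ lies in $V$ and satisfies (3.1). Since $-w(x')\le w(x')_-$, Hölder's inequality gives

$$\|\xi\|_3^3\le\langle\xi^2,\zeta\rangle\le\|\xi\|_3^2\|\zeta\|_3\qquad\text{for all }\zeta\in V.$$

So $\xi$ has least norm in $V$. If $\zeta\in V$ has the same norm, then either both vectors vanish or equality holds in Hölder's inequality. In both cases $\zeta=\xi$. Thus $\{\xi^k\}$ has only one accumulation point, and (b) follows. □

If $\xi\ne0$, then (3.1) excludes $w(x')\ge0$ for every $x'$, so it is a Farkas-type certificate for the nonlinear problem. The vector $\xi$ is an $\ell_3$ counterpart of Pazy's minimal displacement vector [13]. The exponent $3$ comes from the square root in (2.7).

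We turn to solvable problems. The next inequality follows the usual pattern for Tikhonov regularization [8, 17], with the regularizing map supplied by (2.6).

**Lemma 3.** *Let $S\ne\emptyset$, and put $\nu=\mu+\|\Phi(\mu,x)\|/\mu$. For every $x'\in S$ and $w'=w(x')$, the iterates satisfy*

$$\langle g(w_+),w-w'\rangle\le C\mu+C\nu\|w-w'\|. \tag{3.2}$$

*Proof.* The iterates are bounded, so Lemma 1(b) applies, and the error term in (2.6) is $O(\mu\nu)$. Let $(a',b')$ be the components of $w'$. Then $a',b'\ge0$ and $a'b'=0$, so monotonicity gives

$$0\le\sum\big[(a-a')b-ab'\big]. \tag{3.3}$$

If $a\ge0$, then $-ab'\le0$. If $a<0$, then (2.6) gives $0>a\ge b\ge-C\mu\nu$, and also $b'\le b'-b\le\|w-w'\|$. In either case $-ab'\le C\mu\nu\|w-w'\|$.

By (2.1), $0<P(b-a)\le\mu$ and $(a-b)P(b-a)\le\mu^2/2$. Hence

$$(a-a')P(b-a)\le(a-b)P(b-a)+bP(b-a)\le C\mu^2.$$

Substituting (2.6) into (3.3) and dividing by $\mu$, we obtain

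$$\sum(a-a')g(a_+)\le C\mu+C\nu\|w-w'\|.$$

The remaining terms on the left of (3.2) satisfy $(b-b')g(b_+)\le tb_+^2=O(\mu^2)$. □

**Theorem 3.** *Let $p>1$ and $S\ne\emptyset$. Then the function $\mathcal G$ in (1.4) has a unique minimizer $x^*$ over $S$, and $x^k\to x^*$. With $w^*=w(x^*)$,*

$$\langle g(w^*),w(x')-w^*\rangle\ge0\qquad\text{for all }x'\in S. \tag{3.4}$$

*Proof.* By (2.13), $\nu_k\le\mu_k+K\mu_k^{p-1}\to0$. Let $x^*$ be any accumulation point of the bounded sequence $\{x^k\}$. Then $x^*\in S$, and passing to the limit in (3.2) gives (3.4). Now

$$g'(a)=t(1+ta)(1+2ta)^{-3/2}\in(0,t]\qquad(a\ge0), \tag{3.5}$$

so $G$ is strictly convex. Hence (3.4) implies $\mathcal G(x')>\mathcal G(x^*)$ for every $x'\in S\setminus\{x^*\}$. There is thus only one accumulation point. □

**Remark 2.** The limit depends only on $F$ and $t$. We have $G(a)/t\to a^2/2$ as $t\to0$, and $G(a)/\sqrt t\to\sqrt2\,a^{3/2}/3$ as $t\to\infty$. So the penalty parameter moves the selection criterion between the $\ell_2$-norm and the $\ell_{3/2}$-norm of $(x,F(x))$.

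For the rate of convergence we use the following condition.

**Assumption 1.** The set $S$ is nonempty. On some neighborhood of $x^*$, the map $F$ has a Lipschitz continuous second derivative and

$$\operatorname{dist}(x,S)\le C\|\min\{x,F(x)\}\|. \tag{3.6}$$

We need two auxiliary facts. The first rests on a classical argument of Minty. Let $L$ be the linear span of $S-x^*$.

**Lemma 4.** *Under Assumption 1, $F''(x^*)[h,h']=0$ for all $h,h'\in L$.*

*Proof.* For $x,x'\in S$, monotonicity forces $x^TF(x')=x'^TF(x)=0$. Hence $(x-x')^T(F(x)-F(x'))=0$. For $s\in[0,1]$ let $(x_s,y_s)=(1-s)w(x)+sw(x')$. For every $u\in\mathbb R^n$,

$$(x_s-u)^T(y_s-F(u))=(1-s)(x-u)^T(F(x)-F(u))+s(x'-u)^T(F(x')-F(u))\ge0.$$

Taking $u=x_s-\varepsilon h$ with $h$ arbitrary and letting $\varepsilon\downarrow0$ gives $y_s=F(x_s)$. Also $x_s,y_s\ge0$ and $x_s^Ty_s=0$. So $S$ is convex and $F$ is affine on $S$.

It follows that $F''(x^*)[h,h]=0$ for $h\in S-x^*$. This set has nonempty interior in $L$, so the quadratic map vanishes on $L$. Polarization completes the proof. □

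The second fact uses Hoffman's bound [10]: for each matrix $Q$ there is a constant $C$ such that $\operatorname{dist}(u,\{\bar u:Q\bar u\le0\})\le C\|(Qu)_+\|$ for all $u$.

**Lemma 5.** *Let $M$ be positive semidefinite, not necessarily symmetric. There is a constant $C_M$ with the following property. If $A_i,B_i>0$, $\max\{A_i,B_i\}\ge1$ and $e_i=A_iu_i+B_i(Mu)_i$ for all $i$, then*

$$\min\{|u_i|,|(Mu)_i|\}\le C_M\|e\|\qquad\text{for all }i.$$

*Proof.* Put $v=Mu$. We impose linear constraints on a vector $\bar u$, one index at a time.

If $u_iv_i>0$, then the smaller of $|u_i|$ and $|v_i|$ is at most $|e_i|$. We require the corresponding one of $\bar u_i$ and $(M\bar u)_i$ to vanish. If $u_iv_i\le0$, we choose $s_i=\pm1$ with $s_iu_i\ge0\ge s_iv_i$, and require $s_i\bar u_i\ge0\ge s_i(M\bar u)_i$.

Only finitely many such systems exist, and $u$ violates the chosen one by at most $\|e\|$. By Hoffman's bound, it has a solution $\bar u$ with $\|u-\bar u\|\le C\|e\|$. All products $\bar u_i(M\bar u)_i$ are nonpositive and their sum is nonnegative. So each of them is zero, which proves the claim. □

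**Lemma 6.** *Let $p=3/2$ and let Assumption 1 hold. Then $\operatorname{dist}(x^k,S)=O(\mu_k)$ and $\|w^k-w^*\|=O(\sqrt{\mu_k})$.*

*Proof.* By Theorem 3, Lemma 1(b) and (3.6), for large $k$ there is $\hat x\in S$ with $\|w-\hat w\|=O(\mu)$, where $\hat w=w(\hat x)$. Also $\nu=O(\sqrt\mu)$. We use in turn (3.5) on a bounded interval, (3.4), and (3.2) with $x'=x^*$:

$$c\|\hat w-w^*\|^2\le\langle g(\hat w)-g(w^*),\hat w-w^*\rangle\le\langle g(\hat w),\hat w-w^*\rangle\le C\mu+C\sqrt\mu\,\|\hat w-w^*\|.$$

Hence $\|\hat w-w^*\|=O(\sqrt\mu)$. □

The inverse Jacobians need not be bounded, so the usual estimate of $E_k(\lambda)$ is not available. Instead we show that the Newton direction points almost straight at $(0,x^*)$. Along such a direction the square roots in $\phi$ have little curvature.

Let $(a^*,b^*)$ be the components of $w^*$. Since $w\to w^*$ and $a\ge b$, we have $b^*=0$ for all large $k$. Put $r_0=r(a-b)\ge\mu$, and define

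$$u=\Delta x-\eta(x-x^*),\qquad v=F'(x)\Delta x-\eta(F(x)-F(x^*)).$$

If $(\alpha,\beta)$ are the components of $(u,v)$, then

$$\Delta a=\eta(a-a^*)+\alpha,\qquad \Delta b=\eta b+\beta. \tag{3.7}$$

**Lemma 7.** *Let $p=3/2$ and let Assumption 1 hold. For all large $k$ and every index $i$,*

$$\Delta a=O(\min\{\sqrt\mu,r_0\}),\qquad \Delta b=O(\mu), \tag{3.8}$$

$$\alpha^2=O(r_0^3\mu^{-1/2}),\qquad \beta=O(\mu^{3/2}). \tag{3.9}$$

*Moreover, uniformly for $\lambda\in[0,1]$,*

$$F(x+\lambda\Delta x)=F(x)+\lambda F'(x)\Delta x+O(\lambda^2\mu^{3/2}). \tag{3.10}$$

*Proof.* We have $b=O(\mu)$, $a\ge-C\mu$ and $a-a^*=O(\sqrt\mu)$. Thus $P'(a)\ge c$ and $c\mu\le P(b)\le C\mu$. By (2.1) and (2.3),

$$1\le\phi_b\le C,\qquad c(\mu+\mu^2/r_0^2)\le\phi_a\le C. \tag{3.11}$$

*Step 1: the equation for $(u,v)$.* By (2.4), (2.11) and (3.7),

$$\phi_a\alpha+\phi_b\beta=-(1+\eta)\phi-\eta\,[\,tP(a)P(b)-a^*\phi_a\,].$$

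If $a^*=0$, the bracket is $O(\mu^{3/2})$ because $P(a)=O(\sqrt\mu)$. If $a^*>0$, then $P'(b-a)=O(\mu^2)$ and $\phi_a=O(\mu)$. By (2.5), the bracket then equals $(a-a^*)\phi_a+O(\mu^2)=O(\mu^{3/2})$. Since $\phi=O(\mu^{3/2})$ by (2.13), we conclude that

$$\phi_a\alpha+\phi_b\beta=O(\mu^{3/2}). \tag{3.12}$$

Call a vector $h$, depending on $k$, *almost tangent* if $\|h\|=O(\sqrt\mu)$ and $\operatorname{dist}(h,L)=O(\mu)$. If $h,h'$ are almost tangent and $\|y-x^*\|=O(\sqrt\mu)$, then Lemma 4 and the Lipschitz continuity of $F''$ give

$$F''(y)[h,h']=O(\mu^{3/2}). \tag{3.13}$$

By Lemma 6, $x-x^*$ is almost tangent. Taylor's formula and (3.13) therefore give

$$v=F'(x)u+O(\mu^{3/2}). \tag{3.14}$$

*Step 2: a first bound.* Let $(\alpha_0,\beta_0)$ be the components of $(u,F'(x)u)$. By (3.14), they also satisfy (3.12). Square that equation, divide by $\phi_a\phi_b\ge c\mu$, and sum over $i$. Since $\sum\alpha_0\beta_0=u^TF'(x)u\ge0$, we get

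$$\sum\Big(\frac{\phi_a}{\phi_b}\alpha_0^2+\frac{\phi_b}{\phi_a}\beta_0^2\Big)=O(\mu^2).$$

By (3.11) and (3.14), $\beta=O(\mu)$ and $\alpha=O(\min\{\sqrt\mu,r_0\})$. Also $a-a^*=O(r_0)$. Indeed, $|a|\le r_0+|b|$ if $a^*=0$, and $r_0\ge c$ if $a^*>0$. Now (3.7) gives (3.8).

*Step 3: the direction is almost tangent.* By (3.8), there is a constant $\bar\lambda\in(0,1/2]$ such that, for all $i$ and all large $k$,

$$\bar\lambda(|\Delta a|+|\Delta b|+\mu)\le r_0/2. \tag{3.15}$$

Since $a-b\ge r_0-\mu$, it follows that $a+\bar\lambda\Delta a\ge-C\mu$. Also $b+\bar\lambda\Delta b=O(\mu)$. As $\|\Delta x\|=O(\sqrt\mu)$, we have

$$F(x+\bar\lambda\Delta x)=F(x)+\bar\lambda F'(x)\Delta x+O(\mu).$$

So the right side of (3.6) is $O(\mu)$ at $x+\bar\lambda\Delta x$. Both $x$ and $x+\bar\lambda\Delta x$ thus lie within $O(\mu)$ of $S$. Hence $\Delta x$ is almost tangent, and so is $u$.

Taylor's formula and (3.13) now give (3.10). They also give $(F'(x)-F'(x^*))u=O(\mu^{3/2})$. With $M=F'(x^*)$, (3.14) becomes

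$$v=Mu+O(\mu^{3/2}).$$

*Step 4: the sharp bound.* By the last estimate, (3.11) and (3.12), Lemma 5 applies to $(u,Mu)$ with $\|e\|=O(\mu^{3/2})$. It follows that $\min\{|\alpha|,|\beta|\}=O(\mu^{3/2})$. One of the two terms on the left of (3.12) is therefore $O(\mu^{3/2})$, and hence so is the other. By (3.11), $\beta=O(\mu^{3/2})$ and

$$|\alpha|\le C\min\{\mu^{1/2},\,r_0^2\mu^{-1/2}\}\le C(\mu^{1/2})^{1/4}(r_0^2\mu^{-1/2})^{3/4}=Cr_0^{3/2}\mu^{-1/4}.$$

This proves (3.9). □

**Theorem 4.** *Let $p=3/2$ and let Assumption 1 hold. Then $\inf_k\lambda_k>0$. There is $\theta\in(0,1)$, depending on the problem, the parameters and $z^0$, such that for all $k$,*

$$\|H(z^{k+1})\|\le\theta\|H(z^k)\|,\qquad \|x^k-x^*\|\le C\sqrt{\mu_k}\le C'\theta^{k/3}.$$

*Proof.* Let $k$ be large and let $0\le\lambda\le\bar\lambda$, with $\bar\lambda$ as in (3.15). Put $\mu(\lambda)=\mu(1+\lambda\eta)\in[\mu/2,\mu]$. For a scalar $s$ with increment $\Delta s$, let

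$$r_s(\lambda)=\sqrt{(s+\lambda\Delta s)^2+\mu(\lambda)^2},\qquad P_s(\lambda)=s+\lambda\Delta s+r_s(\lambda).$$

Differentiation with respect to $\lambda$ gives

$$|\dot P_s|\le2|\Delta s|+\mu,\qquad \ddot P_s=\frac{\mu^2(\Delta s-\eta s)^2}{r_s(\lambda)^3}. \tag{3.16}$$

We apply this with $s=b-a$, $s=a$ and $s=b$.

By (3.15), $r_{b-a}(\lambda)\ge r_0/2$. Since $b+\lambda\Delta b=O(\mu)$, we also have $r_a(\lambda)\ge cr_0$. If $a^*>0$, then $r_0\ge c$, so $\ddot P_{b-a}$ and $\ddot P_a$ are $O(\mu^2)$. If $a^*=0$, then by (3.7) the quantity $\Delta s-\eta s$ equals $\beta-\alpha$ and $\alpha$, respectively. By (3.9), both second derivatives are then $O(\mu^{3/2})$.

For $s=b$ we have $\Delta s-\eta s=\beta$ and $r_b(\lambda)\ge\mu/2$, so $\ddot P_b=O(\mu^2)$. Finally, by (3.8),

$$P_a=O(1),\qquad \dot P_a=O(\sqrt\mu),\qquad P_b=O(\mu),\qquad \dot P_b=O(\mu).$$

These bounds and (2.2) give

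$$\frac{d^2}{d\lambda^2}\,\phi(\mu(\lambda),a+\lambda\Delta a,b+\lambda\Delta b)=-\ddot P_{b-a}+t(\ddot P_aP_b+2\dot P_a\dot P_b+P_a\ddot P_b)=O(\mu^{3/2}).$$

By (2.3), $\phi$ is Lipschitz continuous in $(a,b)$ on bounded sets, uniformly for $\mu\le\mu_0$. Together with (3.10), this shows that the last $n$ components of $E_k(\lambda)$ are $O(\lambda^2\mu^{3/2})$. The first component is

$$\sigma\mu^{3/2}\big[(1+\lambda\eta)^{3/2}-1-\tfrac32\lambda\eta\big]=O(\lambda^2\mu^{3/2}).$$

Hence $\|E_k(\lambda)\|\le C\lambda^2\|H(z^k)\|$ by (2.13). So (2.12) holds for all $\lambda$ in a fixed interval $(0,c]$ and all large $k$. Consequently $\inf_k\lambda_k>0$, and (2.10) gives the contraction of $\|H\|$. The remaining bounds follow from Lemma 6 and (2.13). □

**Corollary 1.** *Let $F(x)=Mx+q$ with $M$ positive semidefinite, and let $S\ne\emptyset$. Then Algorithm 2.1 with $p=3/2$ converges R-linearly to $x^*$ from every starting point.*

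*Proof.* Robinson [15] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Applied at $0$ to the inverse of $x\mapsto\min\{x,Mx+q\}$, this gives (3.6). So Assumption 1 holds. □

## 4. Examples

We analyze two problems that show the role of the exponent $p$.

**Problem 4.1** (the original method can miss $x^*$). Let $p=1$, $n=2$, $d=(1,2)$ and

$$F(x)=s^3d,\qquad s=d^Tx-9.$$

This map is the gradient of a convex function, and $S=\{x\ge0:s=0\}$ is a segment. The derivative of $\mathcal G$ along $S$ at $(1,4)$, in the direction $(2,-1)$, is $2g(1)-g(4)<0$. Hence $x^*\ne(1,4)$ for every $t>0$.

Put $\chi=x_1-x_2/4=x_1/d_1^2-x_2/d_2^2$. Then $(s,\chi)$ are affine coordinates centered at $(1,4)$. Fix $t,\gamma,\sigma,\delta$ and $\tau\le1/2$. Start at $s=-\varepsilon$, $\chi=0$, with $\mu_0\le\varepsilon^4$.

*Claim. As $\varepsilon\to0$, $\sup_k\|x^k-(1,4)\|\to0$. In particular, for small $\varepsilon$, $x^*$ is not an accumulation point.*

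*Proof.* Consider the region

$$\mathcal R=\{(\mu,x):-\varepsilon\le s<0,\ |\chi|\le1/2,\ 0<\mu\le\varepsilon|s|^3\}.$$

Below, $o(\cdot)$ refers to $\varepsilon\to0$ and is uniform on $\mathcal R$. Here $a=x_i$ is bounded and bounded away from zero, and $b=-d_i|s|^3$. From (2.1)–(2.3),

$$\phi=(2+o(1))b,\qquad \phi_a=(1+o(1))\frac{t\mu^2}{|b|},\qquad \phi_b=2+o(1),\qquad \mu\phi_\mu=(2+o(1))\frac{ta\mu^2}{|b|}.$$

In particular $\|H\|=(2\sqrt5+o(1))|s|^3$, and $\rho=\gamma\|H\|$ for small $\varepsilon$.

Let $\vartheta=1+\eta\in(0,1]$. By (2.4), (2.5) and (2.11),

$$\phi_a\Delta x_i+\phi_b(b+\Delta b)+\vartheta\mu\phi_\mu=O(\mu^2).$$

We have $b+\Delta b=d_i(s^3+3s^2\Delta s)$. Define $y$ by $s^3+3s^2\Delta s=t\mu^2y/(2|s|^3)$. Dividing the last display by $\phi_a$, and solving the definition of $y$ for $\Delta s$, we obtain

$$\Delta x_i+(1+o(1))d_i^2y=-2\vartheta x_i+o(1)\quad(i=1,2),\qquad \Delta s=-s/3+o(|s|)\,y.$$

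Multiplying the first two equations by $d_i$ and adding shows that $y=O(1)$. Hence the full step leads to a point $z^+$ with

$$s^+=(2/3+o(1))s,\qquad \chi^+=(1-2\vartheta)\chi+o(1),\qquad \mu^+=\gamma\mu_0\|H\|\le C\mu_0|s^+|^3.$$

We show by induction, for small $\varepsilon$, that $z^k\in\mathcal R$ and that every step is full. For $k\ge1$, the induction hypothesis gives

$$\vartheta_k=\|H(z^k)\|/\|H(z^{k-1})\|=8/27+o(1).$$

So $|\chi^+|\le|\chi_k|/2+o(1)$. This also holds for $k=0$, since $\chi_0=0$. As $C\mu_0\le\varepsilon$, the point $z^+$ lies in $\mathcal R$. Therefore $\|H(z^+)\|=(8/27+o(1))\|H(z^k)\|$, and (2.10) accepts $\lambda=1$.

The same recursion gives $\sup_k|\chi_k|=o(1)$. Since $|s_k|\le\varepsilon$, the claim follows. □

This problem violates (3.6), but Theorem 3 does not use that condition. So for every $p>1$ the same problem is solved with limit $x^*$. A comparable gap between the limit of a path and the limit of the iterates is known for interior-point methods [3].

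**Problem 4.2** (the exponent $3/2$ cannot be increased). Let $n=1$ and $F\equiv0$. Then $S=[0,\infty)$, $x^*=0$, and Assumption 1 holds.

*Claim. If $p>3/2$, then $x^{k+1}/x^k\to1$ and $\mu_{k+1}/\mu_k\to1$, for every admissible starting point and choice of parameters.*

*Proof.* Here $\phi=t\mu P(x)-\mu^2/P(x)$, and $\phi=o(\mu^{3/2})$ by (2.13). Therefore $P(x)\sim\sqrt{\mu/t}$ and $x\sim\frac12\sqrt{\mu/t}$ as $k\to\infty$.

By (2.3), $\phi_a\sim4t\mu$. By (2.4), $\mu\phi_\mu\sim-\frac12x\phi_a$. The Newton equation (2.11) thus gives $\Delta x/x=\eta/2+o(1)$.

Put $s_k=\lambda_k\eta_k\in(-1,0]$. Computing $x^{k+1}/x^k$ from the Newton step and from $x\sim\frac12\sqrt{\mu/t}$, we find

$$1+s_k/2+o(1)=\sqrt{1+s_k}+o(1).$$

The two functions of $s_k$ agree on $[-1,0]$ only at $0$. So $s_k\to0$, and the claim follows. □

By (2.13), $\|H(z^k)\|^{1/k}\to1$ as well. Hence $3/2$ is the largest exponent for which Theorem 4 or Corollary 1 holds. We have not determined the rate for $1<p<3/2$.
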